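\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{A $\log\log$ threshold for approximate controllability of impulsive heat equations with pointwise neutral terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a neutral equation, the past of the state enters under the time derivative. This paper asks how fast such a term may grow before approximate controllability ($\Ac$-controllability) is lost. The system is an impulsive heat equation on a bounded domain of $\R^d$, controlled from an open subset. The neutral term is pointwise in space, Lipschitz, and contractive in the present value of the state. For $d\ge2$, growth of order $(\log\log R)^{(d-1)/2}$ in the size $R$ of the history preserves $\Ac$-controllability. Explicit counterexamples, for control regions that are not dense and impulses acting only in the control region, mark the limits of this result. For $d\ge2$ and a horizon not exceeding the delay, every larger exponent fails, and the exact borderline is an integral test. For $d=1$ and any prescribed horizon and delay, a bounded neutral term with arbitrarily small Lipschitz constant can make the set reachable from rest nowhere dense. The latter example disproves a recent theorem of Asadzade and Mahmudov on neutral impulsive systems.
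\end{abstract}
\end{frontmatter}

\section{Introduction}

Impulsive differential equations (IDEs) model processes whose continuous evolution is interrupted by jumps. If the diffusing quantity also depends on earlier states, as in a material with memory, the equation is of neutral type. Because diffusion smooths the state, the natural goal for such a system is approximate controllability, or $\Ac$-controllability: the reachable states should be dense.

A common approach is to deduce this property from the linear part. The resolvent method of Bashirov and Mahmudov \cite{BM,M03} was adapted to linear IDEs in \cite{M24}, and sufficient conditions for neutral IDEs were given by Vijayakumar \cite{Vi}, Jeet and Sukavanam \cite{JS}, and Gupta and Dabas \cite{GD}, among others. For the heat equation with interior control, Fabre, Puel and Zuazua \cite{FPZ} showed that a globally Lipschitz pointwise reaction term preserves $\Ac$-controllability in every dimension. Slightly superlinear terms are treated in \cite{FZ}, and linear memory terms in \cite{BI}.

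Recently, Asadzade and Mahmudov \cite{AM} considered neutral IDEs with controls in the impulses:
\begin{equation}\label{sys}
\begin{cases}
\frac{d}{dt}[\xi(t)+\sigma(t,\xi_t)]=A[\xi(t)+\sigma(t,\xi_t)]+\Omega u(t)+\kappa(t,\xi(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
\xi(t_k^+)-\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(t)=\varphi(t), & t\in[-\tau,0].
\end{cases}
\end{equation}
Here the state lies in a Hilbert space $H$, the operator $A$ generates a semigroup $S(t)$, the operators $\Omega,B_k,D_k$ are linear and bounded, and $0=t_0<t_1<\dots<t_{p+1}=b$. The neutral term $\sigma$ depends on the history $\xi_t(s)=\xi(t+s)$, $-\tau\le s\le0$, as in hypothesis (iv) and Example 5.2 of \cite{AM}.

According to \cite[Theorem 4.1]{AM}, system \eqref{sys} is $\Ac$-controllable if its linear part is, $S(t)$ is compact, and $\kappa$ and $\sigma$ are continuous and uniformly bounded. The proof refers back to the fixed-point argument for $\sigma=0$. That argument gains compactness from the semigroup acting on $\kappa$, and there is no such gain for $\sigma$.

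In this work, we examine how far boundedness of $\sigma$ is from the correct hypothesis. We take the heat equation in $d$ space dimensions with interior control. The neutral terms are Lipschitz, contractive in the present value of the state, and \emph{pointwise}: their value at $x$ depends only on the history at $x$. Suppose that they grow at most like $w(\log\log R)$, where $R$ is the $L^2$ norm of that history and $w$ is a nondecreasing weight with the mild regularity stated in Section 2. The decisive condition is
\begin{equation}\label{W}
d\ge2\qquad\text{and}\qquad\int_1^\infty w(k)^{-2/(d-1)}\,dk=\infty .
\end{equation}
For $d\ge2$ and $w(k)=k^\alpha$, it means that $\alpha\le(d-1)/2$. We prove the following.
\begin{itemize}
\item If \eqref{W} holds and $\kappa$ is bounded and Lipschitz, then \eqref{sys} is $\Ac$-controllable for all $b$, $\tau$ and all impulse operators (Theorem \ref{pos}).
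\item If $d=1$, then for any given $b$ and $\tau$, a bounded neutral term with arbitrarily small Lipschitz constant can destroy $\Ac$-controllability (Theorem \ref{neg1}). Thus \cite[Theorem 4.1]{AM} is false as stated.
\item If $d\ge2$, the integral converges and $b\le\tau$, then a neutral term of the permitted growth destroys $\Ac$-controllability (Theorem \ref{neg2}).
\end{itemize}
In both counterexamples, $\kappa=0$, $\varphi=0$, the control region is not dense, and the impulses act only in it. We know of no earlier sharp growth condition on the neutral term for this problem.

The reason for the threshold is geometric. To approach a rough target, the state must become very large somewhere outside the control region, and the neutral term records this. For $d\ge2$, the large values can be confined to channels of width $r$. These have volume of order $r^{d-1}$, and the state in them has size $\exp\exp(C/r)$. In one dimension there are no thin channels.

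Several of the tools are classical. The channels are built by a quantitative form of Runge's pole pushing; for qualitative Runge theorems for the heat equation, see \cite{Jo,EGP}. Acting only on a short final interval is an idea used in \cite{BG,GL}. The link between thin channels and double exponential growth underlies Levinson's $\log\log$ theorem. Our lower bound is in the spirit of Domar's argument \cite{Do} and its elliptic adaptation by Logunov and Papazov \cite{LP}, and it uses a version of Borel's growth lemma.

The paper is arranged as follows. Section 2 contains the definitions, the hypotheses and the known estimates that we use. Section 3 proves $\Ac$-controllability under \eqref{W}, and Section 4 constructs the counterexamples. Section 5 combines these results and shows that the restriction to pointwise terms is needed in every dimension.

\section{Theoretical background}

Let $\Oc\subset\R^d$ be bounded, open and connected, let $\omega\subset\Oc$ be open and nonempty, and put $V=\Oc\setminus\overline\omega$. Throughout, $H=L^2(\Oc;\R)$ with norm $\|\cdot\|$, $A$ is the Dirichlet Laplacian, and $\Omega u=1_\omega u$. Moreover, $\tau>0$, $B_k,D_k\in L(H)$ and $\varphi\in C([-\tau,0],H)$. The controls are $u\in L^2([0,b],H)$ and $v_k\in H$. The semigroup $S(t)$ is compact. The linear heat equation is $\Ac$-controllable on every time interval \cite{FPZ}, in particular on $[t_p,b]$. Hence the linear part of \eqref{sys} is $\Ac$-controllable.

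A \emph{mild solution} is a left-continuous, piecewise continuous function $\xi:[-\tau,b]\to H$ that satisfies the last two lines of \eqref{sys} and for which $y(t)=\xi(t)+\sigma(t,\xi_t)$ obeys
\begin{equation}\label{mild}
y(t)=S(t-t_k)y(t_k^+)+\int_{t_k}^tS(t-s)\big[\Omega u(s)+\kappa(s,\xi(s))\big]ds,\qquad t_k<t\le t_{k+1},\quad 0\le k\le p,
\end{equation}
with $y(0^+)=y(0)$. The reachable set $\Rc(b,\varphi)$ consists of the values $\xi(b)$ obtained as $u,v_1,\dots,v_p$ vary.

\begin{definition}
System \eqref{sys} is $\Ac$-controllable on $[0,b]$ if $\Rc(b,\varphi)$ is dense in $H$.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line and never depend on the controls. We fix a $C^1$ weight $w:[1,\infty)\to[1,\infty)$ with $0\le kw'(k)\le Cw(k)$, and set
\[
\Phi(R)=w\big(\log\log(R+e^e)\big),\qquad R\ge0 .
\]
Then $w(ak)\le a^Cw(k)$ for $a\ge1$. Consequently, $\Phi$ grows more slowly than any positive power of $R$, and
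\begin{equation}\label{Phi}
\Phi(2R)+\Phi(R^2)\le C\Phi(R),\qquad 0\le\Phi'(R)\le\frac{C\Phi(R)}{1+R}.
\end{equation}

We use the following hypotheses.

\medskip
$(A_1)$: The function $\kappa:[0,b]\times H\to H$ is continuous, is Lipschitz in the state with constant $L_\kappa$, and satisfies $\|\kappa\|\le N_1$.

\medskip
$(A_2)$: The neutral term has the form
\[
\sigma(t,\xi_t)(x)=g\big(t,x,\xi(t,x),\xi(t-\tau,x),\xi_t(\cdot,x)\big),
\]
where $g:[0,b]\times\overline\Oc\times\R\times\R\times L^2(-\tau,0)\to\R$ is continuous and, for some $L_0<1$ and $L<\infty$,
\[
|g(t,x,\eta_0,\eta_1,\psi)-g(t,x,\eta_0',\eta_1',\psi')|\le L_0|\eta_0-\eta_0'|+L|\eta_1-\eta_1'|+L\|\psi-\psi'\|_{L^2}.
\]

$(A_3)$: There is $N_2$ such that $|g(t,x,0,0,\psi)|\le N_2\Phi(\|\psi\|_{L^2})$ for all $t,x,\psi$.

\medskip
The last hypothesis is needed only for the counterexamples.

\medskip
$(A_4)$: The set $V$ is nonempty, $\kappa=0$, $\varphi=0$, and all functions in the ranges of $B_k$ and $D_k$ vanish outside $\omega$. The choice $B_k=D_k=0$ is allowed.

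\begin{lemma}\label{exist}
Under $(A_1)$ and $(A_2)$, system \eqref{sys} has a unique mild solution for all controls. It can jump only at the times $t_k+j\tau$ with $k\ge1$, $j\ge0$.
\end{lemma}
\begin{proof}
Take a partition of $[0,b]$ that contains these times and has mesh $\delta<\tau$ with $L_0+L\sqrt\delta+L_\kappa\delta<1$. Let $[a,a']$ be one of its intervals, and suppose that $\xi$ is known up to time $a$. Then $\xi(t-\tau)$ is known on $(a,a']$ and extends continuously to $[a,a']$. If $a=t_k$ with $k\ge1$, the impulse condition determines $\xi(a^+)$ and hence $y(a^+)$. Otherwise $y(a^+)=y(a)$. The right-hand side of
\[
\xi(t)=S(t-a)y(a^+)+\int_a^tS(t-s)[\Omega u(s)+\kappa(s,\xi(s))]ds-\sigma(t,\xi_t)
\]
is a contraction on $C([a,a'],H)$. Since $L_0<1$, its fixed point starts at the prescribed value $\xi(a^+)$ in the first case. In the second case it starts at $\xi(a)$, unless $\xi$ jumps at $a-\tau$.
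\end{proof}

We recall three known facts. First, the kernel $\mathsf K$ of $S(t)$ is symmetric, solves the heat equation in $\Oc$, and satisfies
\begin{equation}\label{gauss}
0\le\mathsf K(t,x,x')\le(4\pi t)^{-d/2}e^{-|x-x'|^2/4t};
\end{equation}
see \cite{Da}. In particular, $S(t)$ is a contraction in $L^1$, $L^2$ and $L^\infty$.

Second, a solution $z$ of the heat equation in the cylinder $Z=(t-r^2,t]\times B(x,r)$ is analytic in space, and
\begin{equation}\label{int}
|\partial_x^\beta z(t,x)|\le C^{|\beta|+1}|\beta|!\,r^{-|\beta|}\Big(\frac1{|Z|}\int_Zz^2\Big)^{1/2},\qquad C=C(d).
\end{equation}
This standard estimate follows from Cauchy's inequalities, since the cut-off representation of $z$ by the Gaussian kernel \cite[Section 2.3.3]{Ev} extends holomorphically in $x$.

Third, we need the propagation of smallness due to Vessella \cite{Ve}, in the form of \cite[Theorem 4]{AEWZ}.

\begin{theorem}[Propagation of smallness]\label{small}
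Let $C_1\ge1$. There are $C>0$ and $\theta\in(0,1)$, depending only on $d$ and $C_1$, with the following property. If $f$ is real analytic in $B(x,2r)$ with $|\partial^\beta f|\le N|\beta|!\,(C_1/r)^{|\beta|}$ there for all $\beta$, and $E\subset B(x,r)$ has half the measure of $B(x,r)$, then
\[
\sup_{B(x,r)}|f|\le C\big(\sup_E|f|\big)^\theta N^{1-\theta}.
\]
\end{theorem}

\section{$\Ac$-controllability of neutral IDEs}

We first steer the linear equation along trajectories that a pointwise neutral term hardly notices. To measure this, put
\[
\Psi(R)=\min\{1,R\}\Phi(R)^2,\qquad[f]=\int_\Oc\Psi(|f(x)|)\,dx,\qquad\Mc f(x)=\int_0^1|S(s)f(x)|\,ds .
\]
The function $\Psi$ is nondecreasing, with $\Psi(2R)\le C\Psi(R)$ and $\Psi(R)\le CR$. Therefore
\begin{equation}\label{mod}
[f_1+f_2]\le C([f_1]+[f_2]),\qquad[af]\le C_a[f]\quad(a\in\R),\qquad[f]\le C\|f\|_{L^1}.
\end{equation}

The first lemma moves a heat source by one step.

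\begin{lemma}\label{move}
Let $0<c_0\le1$. There are $C_0,\Lambda\ge2$, depending only on $d$ and $c_0$, with the following property. Suppose that $B(x,2\Lambda r)\subset\Oc$, $|x'-x|\le r$ and $c_0r\le r'\le r$, and let $n\ge1$ be an integer. For every bounded $f$ vanishing outside $B(x,r)$, there is $\tilde f$ vanishing outside $B(x',r')$ such that $\|\tilde f\|_\infty\le C_0^n\|f\|_\infty$ and, for $s>0$ and $\zeta\in\Oc$,
\begin{equation}\label{far}
|S(s)(\tilde f-f)(\zeta)|\le e^{-n}\|f\|_\infty\qquad\text{if }|\zeta-x|\ge2\Lambda r\ \text{ or }\ s\ge2\Lambda^2r^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $B'=B(x',r')$. Expansion in Legendre polynomials on a cube inscribed in $B'$ shows that every polynomial $\Pi$ of degree at most $n$ satisfies
\[
\sup_{B(x,2r)}\Pi^2\le C^nr^{-d}\int_{B'}\Pi^2,\qquad C=C(d,c_0).
\]
Let $\Pi$ be the polynomial of degree at most $n$ for which $\tilde f=1_{B'}\Pi$ has the same moments as $f$ up to degree $n$. Then
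\[
\int_{B'}\Pi^2=\int f\Pi\le Cr^d\|f\|_\infty\sup_{B(x,2r)}|\Pi| .
\]
The two inequalities give $\|\tilde f\|_\infty\le C_0^n\|f\|_\infty$.

Put $R=\Lambda r$, and extend $\mathsf K$ by zero to nonpositive times. In both cases of \eqref{far}, the bound \eqref{gauss} shows that $\mathsf K(\cdot,\zeta,\cdot)$ solves the heat equation in $(s-R^2,s]\times B(x,R)$ and is at most $CR^{-d}$ there. By \eqref{int}, if $\Lambda$ is large, $\mathsf K(s,\zeta,\cdot)$ differs on $B(x,2r)$ from its Taylor polynomial of degree $n$ at $x$ by at most $CR^{-d}(C/\Lambda)^n$, where $C=C(d)$. This polynomial is orthogonal to $\tilde f-f$, and $\|\tilde f-f\|_{L^1}\le Cr^dC_0^n\|f\|_\infty$. Hence
\[
|S(s)(\tilde f-f)(\zeta)|\le C(CC_0/\Lambda)^n\|f\|_\infty ,
\]
and it remains to take $\Lambda$ large.
\end{proof}

\begin{lemma}\label{push}
Assume \eqref{W}. For every $f\in C_c(\Oc)$, there are bounded functions $\psi_n$ vanishing outside $\omega$ such that $[\Mc(\psi_n-f)]\to0$ and $\|S(s)(\psi_n-f)\|\to0$ for each $s>0$.
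\end{lemma}
\begin{proof}
\textbf{Step 1.} We transport a concentrated source into $\omega$. Join a given $x_*\in\Oc$ to a point of $\omega$ by a polygonal path in $\Oc$ of length $\ell$. For $0<\lambda<1$ and integers $k\ge1$, put
\[
r_k=\lambda\,w(k)^{-2/(d-1)} .
\]
Then $\sum r_k=\infty$ and $c_0r_k\le r_{k+1}\le r_k\le\lambda$, with $c_0$ independent of $\lambda$. Take $C_0,\Lambda$ from Lemma \ref{move}, and fix an integer $a\ge2+2\log C_0$. Let $\lambda$ be so small that the $2\Lambda\lambda$-neighbourhood of the path lies in $\Oc$, and the ball of radius $\lambda$ about its endpoint lies in $\omega$.

Since $w$ grows at most polynomially, there is an integer $m\ge1/\lambda$ for which
\[
f_m=|B(x_*,r_m)|^{-1}1_{B(x_*,r_m)}\qquad\text{satisfies}\qquad\|f_m\|_\infty\le\exp(a^m).
\]
Starting from $x_m=x_*$, move along the path by arc length $r_k$ from $x_k$ to $x_{k+1}$, shortening the last step if necessary. Because $\sum r_k=\infty$, the endpoint is reached at a finite index $m'$, and $\sum_{m\le k<m'}r_k\le\ell+1$.

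Apply Lemma \ref{move} successively with $n=2a^k$. This gives functions $f_k$ vanishing outside $B(x_k,r_k)$, with $\|f_k\|_\infty\le\exp(a^k)$ and
\[
|S(s)(f_{k+1}-f_k)(\zeta)|\le\exp(-a^k)\qquad\text{if }\zeta\notin B(x_k,2\Lambda r_k)\ \text{ or }\ s\ge2\Lambda^2\lambda^2 .
\]
The last function $f_{m'}$ vanishes outside $\omega$. Put $e_\lambda=f_{m'}-f_m$ and $\eps_\lambda=\sum_{k\ge m}\exp(-a^k)$, so that $\eps_\lambda\to0$ as $\lambda\to0$. Then
\begin{equation}\label{late}
\|S(s)e_\lambda\|_\infty\le\eps_\lambda\qquad\text{for }s\ge2\Lambda^2\lambda^2 .
\end{equation}

If $\zeta$ lies in none of the balls $B(x_k,2\Lambda r_k)$, $m\le k<m'$, then $\Mc e_\lambda(\zeta)\le\eps_\lambda$. Otherwise, let $k$ be the largest index of such a ball containing $\zeta$. For all $s>0$,
\[
|S(s)e_\lambda(\zeta)|\le\|f_{k+1}-f_m\|_\infty+\eps_\lambda\le3\exp(a^{k+1}),
\]
and so $\Psi(\Mc e_\lambda(\zeta))\le Cw(k)^2$. Since $r_k^dw(k)^2=\lambda^{d-1}r_k$, we obtain
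\begin{equation}\label{cost}
[\Mc e_\lambda]\le C\eps_\lambda+C\sum_{m\le k<m'}r_k^dw(k)^2\le C\eps_\lambda+C\lambda^{d-1}(\ell+1)\to0\qquad\text{as }\lambda\to0 .
\end{equation}

\textbf{Step 2.} We superpose such sources. Divide the support of $f$ into finitely many measurable pieces of diameter at most $1/n$. Let $c_i$ be the integral of $f$ over the $i$th piece, and apply Step 1 to a point of that piece. Let $\chi_n$ and $\psi_n$ be the linear combinations, with coefficients $c_i$, of the first functions $f_m$ and of the last functions $f_{m'}$, respectively. For fixed $n$ there are finitely many terms. By \eqref{mod}, \eqref{late} and \eqref{cost}, we can therefore take $\lambda\le1/n$ so small that
\[
[\Mc(\psi_n-\chi_n)]\le1/n,\qquad\|S(1/n)(\psi_n-\chi_n)\|\le1/n .
\]
We have $\|\chi_n\|_{L^1}\le\|f\|_{L^1}$, and $\int\chi_n\phi\to\int f\phi$ for every $\phi\in C(\Oc)$. By \eqref{gauss}, for each $s>0$ the functions $S(s)(\chi_n-f)$ tend to zero pointwise and boundedly, hence in $L^1$ and in $H$. Their $L^1$ norms are at most $2\|f\|_{L^1}$, so $\Mc(\chi_n-f)\to0$ in $L^1$ by dominated convergence. Together with \eqref{mod}, this proves the lemma.
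\end{proof}

\begin{theorem}\label{lin}
Assume \eqref{W}. For every $f\in H$, there are positive numbers $\delta_n\to0$ and controls $u_n$ vanishing outside $(b-\delta_n,b)$ such that the functions
\[
z_n(t)=\int_0^tS(t-s)\Omega u_n(s)\,ds,\qquad P_n(x)=\|z_n(\cdot,x)\|_{L^2(0,b)}
\]
satisfy $z_n(b)\to f$ in $H$ and $[P_n]\to0$.
\end{theorem}
\begin{proof}
By density, we may assume that $f\in C_c(\Oc)$. Fix $0<\delta<\min\{1,b\}$ and take $\psi_n$ from Lemma \ref{push}. Let $u_n=2\psi_n/\delta$ on $(b-\delta,b-\delta/2)$ and $u_n=0$ elsewhere. Then
\[
z_n(b)\to\frac2\delta\int_{\delta/2}^\delta S(s)f\,ds,\qquad P_n\le\sqrt\delta\Big(\|f\|_\infty+\frac2\delta\Mc(\psi_n-f)\Big).
\]
By \eqref{mod}, $\limsup_n[P_n]\le C\sqrt\delta\|f\|_\infty$, with $C$ independent of $\delta$. Let $\delta\to0$ and take a diagonal sequence.
\end{proof}

\begin{theorem}\label{pos}
Let $(A_1)$--$(A_3)$ and \eqref{W} hold. Then \eqref{sys} is $\Ac$-controllable on $[0,b]$, for all $b$, $\tau$, $\varphi$, $B_k$ and $D_k$. One may take $v_1=\dots=v_p=0$.
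\end{theorem}
\begin{proof}
Let $h\in H$. Let $\xi^0$ be the solution with all controls equal to zero, and let $y^0$ be the corresponding function in \eqref{mild}. For $\eta\in H$ and a history $\psi$, write
\[
G(\eta,\psi)(x)=g\big(b,x,\eta(x),\xi^0(b-\tau,x),\psi(\cdot,x)\big).
\]
Apply Theorem \ref{lin} to $f=h+G(h,\xi^0_b)-y^0(b)$. Let $\xi^n,y^n$ correspond to $u=u_n$ and $v_k=0$. We may assume that $\delta_n<\min\{\tau,b-t_p\}$. Then $\xi^n=\xi^0$ up to time $b-\delta_n$, and afterwards
\[
y^n-y^0=z_n+e_n,\qquad\|e_n(t)\|\le2N_1\delta_n .
\]

Put $\varrho_n(x)=\|(\xi^n-\xi^0)(\cdot,x)\|_{L^2(b-\delta_n,b)}$. By $(A_2)$, we have $(1-L_0)|\xi^n-\xi^0|\le|z_n|+|e_n|+L\varrho_n$ almost everywhere in $(b-\delta_n,b)\times\Oc$. Taking the $L^2$ norm in time gives
\[
(1-L_0-L\sqrt{\delta_n})\,\varrho_n(x)\le P_n(x)+\|e_n(\cdot,x)\|_{L^2(b-\delta_n,b)} .
\]
Thus $[\varrho_n]\to0$ by \eqref{mod}.

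Let $E_n=|G(h,\xi_b^n)-G(h,\xi_b^0)|$. Where $\varrho_n\le1$, we have $E_n^2\le L^2\Psi(\varrho_n)$. The set where $\varrho_n>1$ has measure at most $[\varrho_n]$. On this set, $(A_2)$, $(A_3)$ and \eqref{Phi} give $E_n^2\le m^2+C\Psi(\varrho_n)$, where
\[
m(x)=C\big(1+|h(x)|+|\xi^0(b-\tau,x)|+\|\xi^0_b(\cdot,x)\|_{L^2}\big)
\]
is a fixed element of $H$. Hence $\|E_n\|\to0$. Finally,
\[
\xi^n(b)+G(\xi^n(b),\xi_b^n)=y^n(b)\to h+G(h,\xi_b^0),
\]
so that $(1-L_0)\|\xi^n(b)-h\|\le\|E_n\|+o(1)\to0$.
\end{proof}

\section{Loss of $\Ac$-controllability for neutral IDEs}

We now construct neutral terms that turn large values of a trajectory into rapid spatial oscillations of its final state. Throughout this section, $(A_2)$ and $(A_4)$ hold, and $g=g(\eta_1,\psi)$ depends only on its last two arguments, with $g(0,0)=0$.

The restrictions of $\xi$ and $y$ to $V$ have no jumps. Indeed, if $\xi|_V$ is continuous at $a-\tau$, then $\sigma|_V$ is continuous at $a$. At an impulse time, $\xi|_V$ is continuous by $(A_4)$, and at any other time $y$ is continuous. The claim follows by induction over the possible jump times. Moreover, $y(0)=0$. If we extend $y$ by zero for $t<0$ and by $S(t-b)y(b)$ for $t>b$, it is therefore a smooth solution of the heat equation in $\R\times V$. We put
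\[
P(x)=\|y(\cdot,x)\|_{L^2(0,b)},\qquad x\in V .
\]

For $x\in V$, the function $\eta=\xi(\cdot,x)$ is determined by the scalar equation $\eta(t)+g(\eta(t-\tau),\eta_t)=y(t,x)$ with zero history. The stepwise contraction argument of Lemma \ref{exist} shows that its solution is a Lipschitz function of the right-hand side in the maximum norm. With this representative of $\xi$,
\begin{equation}\label{lip}
|\xi(b,x)-\xi(b,x')|\le C\max_{0\le t\le b}|y(t,x)-y(t,x')|,\qquad x,x'\in V .
\end{equation}

The zero initial value of $y$ prevents $P$ from being both large and flat.

\begin{lemma}\label{flat}
The function $P^2$ is subharmonic in $V$. If $\overline{B(x,r)}\subset V$, then
\[
\sup_{B(x,r)}|\nabla(P^2)|\ge cr^3P(x)^2,\qquad c=c(d,b).
\]
\end{lemma}
\begin{proof}
Let $E_0=P^2$ and $E_1=\int_0^b|\nabla y|^2dt$. Since $\Delta y=y_t$ and $y(0)=0$,
\[
\Delta E_0=2E_1+y(b)^2\ge2E_1,\qquad
\Delta E_1=2\int_0^b|\nabla^2y|^2dt+|\nabla y(b)|^2\ge\frac2d\int_0^by_t^2\,dt\ge\frac{2E_0}{db^2}.
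\]
Write $m(f,s)$ for the mean of $f$ over the sphere of radius $s$ about $x$. We use the identity
\[
\partial_sm(f,s)=s^{1-d}\int_0^st^{d-1}m(\Delta f,t)\,dt
\]
three times. It gives first $m(E_0,s)\ge E_0(x)$, then $m(E_1,s)\ge cs^2E_0(x)$, and finally $\partial_sm(E_0,s)\ge cs^3E_0(x)$. Take $s=r$.
\end{proof}

The next lemma gives a lower bound for the size of the region where $P$ is large and steep.

\begin{lemma}\label{cubes}
Let $\rho:[1,\infty)\to(0,1]$ be nonincreasing and integrable, with $\rho(k)\ge e^{-k}$ for large $k$. Let $V_0\subset V$ be compact. There are constants $c,C,M_*$, independent of the controls, with the following property. If $\max_{V_0}P\ge M_*$, then there are finitely many numbers $M_i\ge\max_{V_0}P$ and disjoint balls $\Bc_i\subset V$ of radii $2\rho_i$, where $\rho_i=\rho(\log\log M_i)$, such that $\sum_i\rho_i\ge c$ and:
\begin{enumerate}
\item[(a)] $|\partial_x^\beta y|\le M_i^{1.01}$ in $[0,b]\times\Bc_i$ for $|\beta|\le2$;
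\item[(b)] $\Bc_i$ contains nonoverlapping cubes of side $M_i^{-0.6}$ and total volume at least $c\rho_i^d$, on which
\[
M_i^{0.97}\le P\le M_i^{1.01},\qquad M_i^{0.97}\le|\nabla P|\le CM_i^{1.01},\qquad|\nabla^2P|\le CM_i^{1.05}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1.} We find $\delta=\delta(d)\in(0,0.005)$ such that the following holds for large $M$. If
\begin{equation}\label{good}
\frac1{\log M}\le r\le1,\qquad B(x,4r)\subset V,\qquad P(x)=M,\qquad P\le M^{1+\delta}\ \text{ in }B(x,4r),
\end{equation}
then (a) and (b) hold for $B(x,2r)$, with $M$ and $r$ in place of $M_i$ and $\rho_i$.

By \eqref{int},
\[
|\partial_x^\beta y|\le C^{|\beta|+1}|\beta|!\,r^{-|\beta|-1}M^{1+\delta}\qquad\text{in }[0,b]\times B(x,2r).
\]
This gives (a). By Lemma \ref{flat}, some derivative $f=\partial_j(P^2)$ satisfies $\sup_{B(x,r)}|f|\ge cr^3M^2$. By Leibniz's rule,
\[
|\partial^\beta f|\le Cr^{-3}M^{2+2\delta}|\beta|!\,(C_1/r)^{|\beta|}\quad\text{in }B(x,2r),\qquad C_1=C_1(d).
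\]
Let $\theta$ be the exponent of Theorem \ref{small} for this $C_1$, and put $\delta=\theta/200$. If $|f|\le M^{1.99}$ on half of $B(x,r)$, that theorem gives
\[
cr^3M^2\le Cr^{-3}M^{1.99\theta+(2+2\delta)(1-\theta)}=Cr^{-3}M^{2-\theta^2/100},
\]
which is false for large $M$. Hence $|\nabla(P^2)|>M^{1.99}$ on a set $E$ that fills at least half of $B(x,r)$.

By (a), $P$ is $CM^{1.01}$-Lipschitz in $B(x,2r)$, and $|\nabla^2P|\le C(M^{1.01}+M^{2.02}/P)$ there wherever $P>0$. Since $|\nabla(P^2)|=2P|\nabla P|$, both $P$ and $|\nabla P|$ are at least $cM^{0.98}$ on $E$. Take the cubes of a grid of side $M^{-0.6}$ that meet $E$. They cover $E$ and lie in $B(x,2r)$. On each of them, $P$ varies by at most $CM^{0.41}$, so $P\ge M^{0.97}$ and $|\nabla^2P|\le CM^{1.05}$. Then $\nabla P$ varies by at most $CM^{0.45}$, so $|\nabla P|\ge M^{0.97}$. This proves (b).

\textbf{Step 2.} We select the balls. Let $x_0$ maximize $P$ on $V_0$, and let $R=\frac12\dist(V_0,\R^d\setminus V)$. For $0\le s\le R$, put
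\[
M(s)=\max_{|x-x_0|\le s}P(x),\qquad k(s)=\log\log M(s).
\]
Set $s_0=0$. As long as $s_i\le R$, define $M_i=M(s_i)$, $\rho_i=\rho(k(s_i))$ and $s_{i+1}=s_i+4\rho_i$. Since $\rho_i\ge\rho(k(R))>0$, there is a last index $n$ with $s_n\le R$, and
\[
4\sum_{i<n}\rho_i=s_n\ge R-4\rho(k(0)).
\]
Call $i<n$ bad if $M_{i+1}>M_i^{1+\delta}$. At a bad index, $k$ increases by more than $\log(1+\delta)$. Therefore
\[
\sum_{i\text{ bad}}\rho_i\le\sum_{j\ge0}\rho\big(k(0)+j\log(1+\delta)\big).
\]
The right-hand side tends to zero as $k(0)\to\infty$, because $\rho$ is monotone and integrable. For large $M_*$, the remaining indices $i<n$ thus satisfy $\sum\rho_i\ge R/8$.

For each remaining index, subharmonicity gives a point $x_i$ with $|x_i-x_0|=s_i$ and $P(x_i)=M_i$. Since $B(x_i,4\rho_i)\subset B(x_0,s_{i+1})$, condition \eqref{good} holds for $(x_i,\rho_i,M_i)$. Finally, the balls $\Bc_i=B(x_i,2\rho_i)$ are disjoint, since $|x_j-x_i|\ge s_j-s_i\ge4\rho_i\ge2\rho_i+2\rho_j$ for $i<j$.
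\end{proof}

For a cube $Q$, let $\osc_Qf$ be the distance in $L^2(Q)$ from $f$ to the affine functions.

\begin{lemma}\label{reduce}
Suppose that for every compact $V_0\subset V$ there are $c,M_*>0$ with the following property: for every solution with $\max_{V_0}P\ge M_*$, there is a finite family of nonoverlapping cubes $Q\subset V$, of side at most $(\max_{V_0}P)^{-0.6}$, such that
\begin{equation}\label{osc}
\sum_Q\big(\osc_Q\xi(b)\big)^2\ge c .
\end{equation}
Then every element of $\overline{\Rc(b,0)}$ is locally Lipschitz in $V$. In particular, $\Rc(b,0)$ is nowhere dense in $H$.
\end{lemma}
\begin{proof}
Let $\xi^n$ be solutions with $\xi^n(b)\to h$, and let $y^n,P_n$ be the associated functions. Suppose that $\max_{V_0}P_n\to\infty$ along a subsequence. The corresponding families of cubes define seminorms $N_n(f)=(\sum_Q(\osc_Qf)^2)^{1/2}\le\|f\|$. Since the sides tend to zero, $N_n(f)\to0$ for $f\in C_c(\Oc)$, and hence for all $f\in H$. Thus
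\[
N_n(\xi^n(b))\le N_n(h)+\|\xi^n(b)-h\|\to0,
\]
contrary to \eqref{osc}. The $P_n$ are therefore uniformly bounded on compact subsets of $V$. By \eqref{int} and \eqref{lip}, the functions $\xi^n(b)$ are locally Lipschitz in $V$, uniformly in $n$. So $h$ is locally Lipschitz in $V$. Such functions form a proper linear subspace of $H$, which has empty interior.
\end{proof}

\begin{theorem}\label{neg1}
Let $d=1$, let $(A_4)$ hold, and let $b,\tau,\eps>0$. There is $\mu_0\in(0,1]$ such that, for $0<\mu\le\mu_0$ and
\begin{equation}\label{s1}
\sigma(t,\xi_t)(x)=\eps\sin\Big(\mu\Big(\int_{t-\tau}^t\xi(s,x)^2ds\Big)^{1/2}+\sin\xi(t-\tau,x)\Big),
\end{equation}
every element of $\overline{\Rc(b,0)}$ is locally Lipschitz in $V$. In particular, \eqref{sys} is not $\Ac$-controllable on $[0,b]$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} Let $q=\lceil b/\tau\rceil$. For $\mathbf a=(a_1,\dots,a_{2q-1})\in\R^{2q-1}$, define
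\[
F_{2q}=0,\qquad F_i(\mathbf a)=\sin\big(a_i+\eps_iF_{i+1}(\mathbf a)\big)\quad(1\le i<2q),\qquad F=F_1,
\]
where $\eps_i=1$ for odd $i$ and $\eps_i=-\eps$ for even $i$. We claim that
\[
\nu=\inf\big\{\osc_{[0,1]}\big(s\mapsto F(\mathbf a+s\mathbf e)\big):\ \mathbf a,\mathbf e\in\R^{2q-1},\ |\mathbf e|=1\big\}>0 .
\]
The infimum is attained, since $F$ is continuous and periodic in each variable. Suppose that it is zero. Then $F$ is affine on a segment, hence on the whole line $\mathbf a+s\mathbf e$ by analyticity, and hence constant there by boundedness. If $F_i$ is constant on this line, the continuous function $a_i+se_i+\eps_iF_{i+1}$ takes values in a discrete set and is therefore constant. As $F_{i+1}$ is bounded, it follows that $e_i=0$ and that $F_{i+1}$ is constant on the line. By induction $\mathbf e=0$, a contradiction.

Now let $\mathbf l:Q\to\R^{2q-1}$ be an affine map of an interval $Q$ onto a segment of length at least one. At least half of this segment can be divided into unit segments. Therefore
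\begin{equation}\label{seg}
\osc_Q(F\circ\mathbf l)\ge\nu\,(|Q|/2)^{1/2}\ge0.7\,\nu|Q|^{1/2}.
\end{equation}

\textbf{Step 2.} We express $\xi(b)$ through $y$. Put $b_j=b-j\tau$, so that $\xi(b_q)=0$. For $x\in V$, define $\mathbf a(x)$ by
\[
a_{2j+1}(x)=\mu\|y(\cdot,x)\|_{L^2(b_{j+1},b_j)}\quad(0\le j<q),\qquad a_{2j}(x)=y(b_j,x)\quad(1\le j<q).
\]
Define $\tilde{\mathbf a}(x)$ in the same way, with $\xi$ in place of $y$ in the odd components only. Applying $\xi=y-\sigma$ at the times $b_{q-1},\dots,b_0$ gives $\xi(b)=y(b)-\eps F(\tilde{\mathbf a})$. Since $|\xi-y|\le\eps$, and both functions vanish for $t\le0$, we have $|\tilde{\mathbf a}-\mathbf a|\le\mu\eps\sqrt b$. Choose $\mu_0\le1$ with $\mu_0\eps\sqrt b\,\mathrm{Lip}(F)\le\nu/2$. This is possible because $F$ and $\nu$ do not depend on $\mu$. Then
\begin{equation}\label{rep}
|\xi(b)-y(b)+\eps F(\mathbf a)|\le\eps\nu/2\qquad\text{in }V .
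\end{equation}

\textbf{Step 3.} Apply Lemma \ref{cubes} with $\rho(k)=k^{-2}$. Fix $i$ and write $M=M_i$. By (a), each component $a_j$ is $CM^{1.01}$-Lipschitz on $\Bc_i$, and $a_j(x)+CM^{1.01}x^2$ is convex there. For the odd components, this follows by writing the norm as a supremum of linear functionals. Hence the total variation of $\mathbf a'$ on $\Bc_i$ is at most $CM^{1.01}$.

Discard those intervals from (b) in whose interior the variation of $\mathbf a'$ exceeds $M^{1/2}$. Their total length is at most $CM^{1.01-0.5-0.6}=CM^{-0.09}$. For large $M$, the remaining intervals still have total length at least $c\rho_i$.

On a remaining interval $Q$, the map $\mathbf a$ is within $CM^{-0.1}$ of the affine map $\mathbf l$ that agrees with it at the endpoints. The odd components of $\mathbf a$ form a vector of length $\mu P$, and $|P'|\ge M^{0.97}$ on $Q$. Thus $\mathbf l(Q)$ has length at least $\mu M^{0.37}\ge1$ for large $M$. Also, by (a), $y(b)$ is within $CM^{-0.19}$ of an affine function on $Q$. From \eqref{seg} and \eqref{rep}, we obtain for large $M$
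\[
\osc_Q\xi(b)\ge\big(0.7\,\eps\nu-0.5\,\eps\nu-CM^{-0.1}\big)|Q|^{1/2}\ge0.1\,\eps\nu|Q|^{1/2}.
\]
Squaring and summing over $Q$ and $i$ gives \eqref{osc}, since $\sum\rho_i\ge c$. Lemma \ref{reduce} completes the proof.
\end{proof}

As a map from $C([-\tau,0],H)$ to $H$, the term \eqref{s1} is bounded by $\eps|\Oc|^{1/2}$ and has Lipschitz constant at most $\eps(1+\sqrt\tau)$. The semigroup is compact, the linear part is $\Ac$-controllable, and $\kappa=0$. So all hypotheses of \cite[Theorem 4.1]{AM} hold, while its conclusion fails. One may take $B_k=D_k=0$, in which case the solutions are continuous and no convention about jumps is involved.

\begin{theorem}\label{neg2}
Let $d\ge2$ and $b\le\tau$, let $(A_4)$ hold, and suppose that $\int_1^\infty w(k)^{-2/(d-1)}dk<\infty$. Put $\vartheta(R)=(1+R)^{3/4}-1$ and $\gamma(R)=\Phi(R)\sin\vartheta(R)$. For every $\eps>0$, the neutral term
\begin{equation}\label{s2}
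\sigma(t,\xi_t)(x)=\eps\,\gamma\Big(\Big(\int_{t-\tau}^t\xi(s,x)^2ds\Big)^{1/2}\Big)
\end{equation}
satisfies $(A_2)$, with $L_0=0$ and $L=C\eps$, and $(A_3)$. For this term, every element of $\overline{\Rc(b,0)}$ is locally Lipschitz in $V$. In particular, \eqref{sys} is not $\Ac$-controllable on $[0,b]$.
\end{theorem}
\begin{proof}
We have $|\gamma|\le\Phi$ and $\gamma(0)=0$. By \eqref{Phi}, $|\gamma'(R)|\le C\Phi(R)(1+R)^{-1/4}\le C$. This gives $(A_2)$ and $(A_3)$.

Put $\tilde P(x)=\|\xi(\cdot,x)\|_{L^2(0,b)}$. Since $b\le\tau$ and $\varphi=0$,
\[
\xi(b)=y(b)-\eps\gamma(\tilde P),\qquad|\tilde P-P|\le\eps\sqrt b\,\Phi(\tilde P).
\]
Thus $\tilde P/P\to1$ as $P\to\infty$, and for large $P$,
\begin{equation}\label{swap}
|\gamma(\tilde P)-\gamma(P)|\le C\Phi(P)^2P^{-1/4}.
\end{equation}

Apply Lemma \ref{cubes} with $\rho=w^{-2/(d-1)}$. Let $Q\subset\Bc_i$ be a cube from (b), write $M=M_i$, and let $\Phi_Q$ be the value of $\Phi(P)$ at the centre of $Q$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in all other data. On $Q$, the function $P$ is at least $M^{0.97}$ and varies by at most $CM^{0.41}$. By \eqref{Phi},
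\[
\Phi(P)=\Phi_Q(1+o(1))\quad\text{on }Q,\qquad\Phi_Q\ge c\,w(\log\log M).
\]
Moreover, (b) gives on $Q$
\[
|\nabla(\vartheta\circ P)|=\tfrac34(1+P)^{-1/4}|\nabla P|\ge M^{0.7},\qquad
|\nabla^2(\vartheta\circ P)|\le|\nabla^2P|+\frac{|\nabla P|^2}{P}\le CM^{1.05}.
\]
Hence $\vartheta\circ P=l+O(M^{-0.15})$ on $Q$, where $l$ is affine and $|\nabla l|\ge M^{0.7}$. By (a), $y(b)=l_0+O(M^{-0.19})$ on $Q$, with $l_0$ affine. Together with \eqref{swap}, this yields
\[
\xi(b)=l_0-\eps\Phi_Q\big(\sin l+o(1)\big)\qquad\text{on }Q .
\]
After $Q$ is rescaled to the unit cube, the gradient of $l$ has length at least $M^{0.1}$. By the Riemann--Lebesgue lemma, the mean of $\sin^2l$ is $\frac12+o(1)$, and the projection of $\sin l$ onto the affine functions is $o(1)$. Therefore $(\osc_Q\xi(b))^2\ge c\,\eps^2w(\log\log M)^2|Q|$ for large $M$. Summing over all cubes, we find
\[
\sum_Q\big(\osc_Q\xi(b)\big)^2\ge c\,\eps^2\sum_iw(\log\log M_i)^2\rho_i^d=c\,\eps^2\sum_i\rho_i\ge c\,\eps^2 .
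\]
Lemma \ref{reduce} completes the proof.
\end{proof}

\section{Applications}

\begin{theorem}\label{iff}
Let $(A_4)$ hold, and assume that $b\le\tau$ if $d\ge2$. Then \eqref{sys} is $\Ac$-controllable on $[0,b]$ for every neutral term satisfying $(A_2)$ and $(A_3)$ if and only if \eqref{W} holds. For $\Phi(R)=(\log\log(R+e^e))^\alpha$ with $\alpha\ge0$, this is the case exactly when
\[
d\ge2\qquad\text{and}\qquad\alpha\le\frac{d-1}2 .
\]
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{pos}. For $d\ge2$, necessity is Theorem \ref{neg2}. For $d=1$, it is Theorem \ref{neg1}, since \eqref{s1} is bounded and so satisfies $(A_3)$ for every weight. For the last statement, take $w(k)=k^\alpha$.
\end{proof}

\begin{example}
Consider the rod $\Oc=(0,\pi)$ with $\omega=(1,\pi)$, $\kappa=0$ and $\varphi=0$. Let $B_k=D_k=-1_\omega$, so that each impulse resets the state in $\omega$ to an arbitrary profile. Take the neutral term \eqref{s1} with $\mu\le\mu_0$. By Theorem \ref{neg1}, the target $1_{(0,1/2)}$ is at a positive distance from the reachable set.

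On the plate $\Oc=(0,\pi)^2$, the same neutral term gives an $\Ac$-controllable system, however small $\omega$ is, by Theorem \ref{pos}. So does the unbounded term \eqref{s2} with $w(k)=k^{1/2}$. Under $(A_4)$ and for $b\le\tau$, the term \eqref{s2} with $w(k)=k^{1/2}\log(ek)$ does not.
\end{example}

\begin{example}
Without the pointwise structure, boundedness is insufficient in every dimension and for all $b$ and $\tau$. Let $V\ne\emptyset$ and $\kappa=0$, and let $\varphi,B_k,D_k$ be arbitrary. Given $N,\mu>0$, we construct a neutral term of norm $N$, with Lipschitz constant at most $\pi N\mu/2$ on $L^2([-\tau,0],H)$, and a target at distance exactly $N$ from $\Rc(b,\varphi)$. No target can be farther away, because the values $y(b)$ are dense in $H$ and $\|\xi(b)-y(b)\|\le N$.

Fix a ball $\Bc$ with closure in $V$, and put $\delta=\min\{\tau,b-t_p\}$. Consider any solution for any neutral term bounded by $N$. If $\mu\|\xi_b\|_{L^2([-\tau,0],H)}\le n+1$, then $y$ solves the heat equation in $(b-\delta,b]\times V$, with $L^2$ norm at most $(n+1)/\mu+N\sqrt\delta$ there. By \eqref{int} and the Arzel\`a--Ascoli theorem, $y(b)|_{\Bc}$ then lies in a compact set $\mathcal K_n\subset L^2(\Bc)$ that depends neither on the controls nor on the neutral term. We may take $\mathcal K_0\subset\mathcal K_1\subset\cdots$.

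An orthonormal sequence converges weakly to zero, uniformly against compact sets. We can therefore choose orthonormal $e_0,e_1,\ldots\in L^2(\Bc)\subset H$ with $|\langle f,e_n\rangle|\le2^{-n}$ for all $f\in\mathcal K_n$. For integers $n\ge0$ and $0\le s\le1$, define
\[
\Gamma(n+s)=\cos\frac{\pi s}2\,e_n+\sin\frac{\pi s}2\,e_{n+1},\qquad
\sigma(t,\xi_t)=N\,\Gamma\big(\mu\|\xi_t\|_{L^2([-\tau,0],H)}\big),\qquad h=\sum_{n\ge0}2^{-n}e_n .
\]
The proof of Lemma \ref{exist} applies to this neutral term as well. For any solution, write $\mu\|\xi_b\|_{L^2([-\tau,0],H)}=n+s$. Then $y(b)|_{\Bc}\in\mathcal K_n\subset\mathcal K_{n+1}$, so $\langle h-y(b),e_j\rangle\ge0$ for $j=n,n+1$. Consequently,
\[
\|h-\xi(b)\|\ge\langle h-\xi(b),\Gamma(n+s)\rangle=\langle h-y(b),\Gamma(n+s)\rangle+N\ge N .
\]
\end{example}

\section{Conclusion}

Uniform boundedness of the neutral term does not by itself carry $\Ac$-controllability from a linear IDE to the neutral one, even if the semigroup is compact and the Lipschitz constant is small. For the heat equation with interior control and pointwise neutral terms satisfying $(A_2)$, the right hypothesis depends on the dimension. For $d=1$, bounded terms can already destroy $\Ac$-controllability. For $d\ge2$, boundedness can be relaxed to growth of order $(\log\log R)^{(d-1)/2}$, and no theorem that covers all horizons, delays and control regions can allow a larger exponent.

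Two questions are not settled here.

\textbf{Horizons longer than the delay:} For $d\ge2$, Theorem \ref{pos} holds for all $b$ and $\tau$, but its sharpness is proved only for $b\le\tau$. We do not know whether faster growth is admissible when $b>\tau$.

\textbf{Other control operators:} Lemma \ref{push} uses arbitrary source profiles in $\omega$. We do not know which growth is admissible for a fixed finite number of scalar controls.

\end{document}
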